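# A drawdown criterion for the time-varying gain of Levant's differentiator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levant's differentiator can be made to meet a deadline by scaling its correction terms with a gain $\kappa$ whose integral diverges at that deadline. Existing global guarantees restrict how fast the gain changes. We ask which gain profiles can be run at any speed. The answer depends only on the *drawdown*, the largest factor by which the gain falls below an earlier value. At every order, a continuous unbounded profile that is bounded away from zero admits coefficients that work for all timings with divergent integral if and only if its drawdown is finite. The sufficiency part uses widely separated coefficients. It extends to measurable gains, bounded noise, and fixed-time correction terms that keep the gain bounded. Convergence at constant gain is not enough: at every sufficiently high order, we construct convergent coefficients that diverge under a smooth nondecreasing gain with $\dot\kappa/\kappa^2\to0$.

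**Index Terms:** predefined-time convergence, time-varying gains, sliding modes, online differentiators.

## I. Introduction

Aldana-López, Gómez-Gutiérrez, Angulo and Defoort [1] impose a deadline $T_c$ on an observer through a gain $\kappa(t)$ built from a probability density. They allow almost any density, but then require an auxiliary system, which depends on that density, to be stable. For Levant's differentiator [2], this leaves a basic question open. Which densities can be used, and can raising the gain do harm?

Earlier work treats varying gains in three ways. First, sliding-mode differentiators with variable gain converge locally [3], or globally when the correction terms are modified and a bound on a logarithmic derivative is known [4]–[6]. Second, time-scaling designs require $\dot\kappa/\kappa^2$ to be constant, vanishing or bounded [1], [7]. Third, dynamic high-gain scaling [8], [9] uses Lyapunov functions in which a gain increase has a favorable sign. That technique concerns continuous correction terms, loses a power of $\kappa$, and pays for every decrease of the gain.

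This Note removes all conditions on the rate of change. If the coefficients are sufficiently separated, the unmodified differentiator converges globally under every measurable gain of bounded drawdown, as soon as $\int\kappa$ is large enough. Conversely, a profile of unbounded drawdown defeats any coefficients when it is suitably timed. We also show that, at high order, a slowly increasing gain can destabilize coefficients that converge at constant gain.

Separating the coefficients is an old idea. It underlies Levant's recursive tuning [2] and Levin's theory of linear equations with separated frozen roots [10]. Here it is applied to discontinuous systems whose gain may be both rough and unbounded.

Section II states the results, Section III applies them to differentiators, and Section IV discusses their limitations. The proofs are in the appendix.

**Notation:** $\lfloor x\rceil^a=|x|^a\operatorname{sign}x$, $\mathbf e_i$ is the $i$-th unit vector, and $M=\operatorname{diag}(0,\dots,n-1)$.

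## II. Problem statement and main results

### A. Gains and their drawdown

Given a positive density $\Phi$ on $[0,\infty)$, the construction of [1] is
$$\rho=\frac1{T_c\Phi},\qquad \psi(\tau)=\int_0^\tau\frac{d\xi}{\rho(\xi)},\qquad \kappa=\rho\circ\psi^{-1}. \tag{1}$$
Then $\psi^{-1}(t)=\int_0^t\kappa$, so $\int_0^{T_c}\kappa=\infty$. For smooth $\rho$, we have $\dot\kappa/\kappa^2=\rho'/\rho$.

**Definition 1.** The *drawdown* of a positive function $\kappa$ is $\sup_{s\le t}\kappa(s)/\kappa(t)$.

Nondecreasing functions have drawdown one. Functions of finite drawdown are also called almost increasing. They are locally bounded, but may be discontinuous everywhere.

**Definition 2.** A *profile* is a continuous unbounded function $\chi:[0,\infty)\to(0,\infty)$ with positive infimum. A *timing* of $\chi$ is a gain $\kappa=\chi\circ\sigma$ with $\int_0^{T_c}\kappa=\infty$, where $\sigma:[0,T_c)\to[0,\infty)$ is continuous, nondecreasing and onto.

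### B. Problem statement

For $n\ge2$, consider the error system
$$\dot y_i=y_{i+1}-l_i\kappa(t)^i\phi_i(y_1+\nu(t)),\quad i=1,\dots,n, \tag{2}$$
where $y_{n+1}:=\delta(t)$ is a disturbance and $\nu$ is noise. The coefficients $l_i$ are positive. Put $l_0=1$ and $\omega_i=l_i/l_{i-1}$. The correction terms are $\phi_i(x)=x\,g(|x|)^i$, with $\phi_0(x)=x$.

**Assumption 1.** The function $g:(0,\infty)\to(0,\infty)$ satisfies $\lambda^{-1/n}\le g(\lambda s)/g(s)\le\lambda^{1/n}$ for all $s>0$ and $\lambda\ge1$.

The *Levant case* is $g(s)=s^{-1/n}$, and $g=1$ gives a linear observer. The choice $g(s)=\max(s^{-1/n},s^{1/n})$ gives fixed-time terms in the spirit of [11], [12].

We set $\phi_i(0)=0$ for $i<n$, and let $\phi_n(0)$ take any value in $[-\phi_n(0^+),\phi_n(0^+)]$. Solutions are locally absolutely continuous and satisfy (2) almost everywhere. This covers Filippov solutions, and uniqueness is not assumed.

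**Assumption 2.** The functions $\kappa,\delta,\nu$ are measurable on an interval starting at $t_0$. The drawdown of $\kappa$ is at most $K$, $|\nu|\le N$, and, for some $\beta\in(0,1]$,
$$|\delta(t)|\le(1-\beta)\,l_n\phi_n(0^+)\,\kappa(t)^n .$$

We seek coefficients that work for all such gains at once. The error is measured by
$$V(t)=\max_{1\le i\le n}\phi_{i-1}^{-1}\!\left(\frac{|y_i(t)|}{l_{i-1}\kappa(t)^{i-1}}\right).$$

### C. Main results

**Theorem 1.** For every $n\ge2$ there is an exponent $c(n)$ with the following property. Suppose that Assumptions 1 and 2 hold, put $C=(12nK^n/\beta)^{c(n)}$, and let
$$\omega_i\ge C\,\omega_{i+1},\qquad i=1,\dots,n-1. \tag{3}$$
Then, for every solution of (2) and every $r>0$ with $r\ge N$,
$$V(t)\le Cr\quad\text{whenever}\quad \omega_n\int_{t_0}^t\kappa\ \ge\ C\int_r^{\max(r,V(t_0))}\frac{ds}{s\,g(s)}. \tag{4}$$

*Proof.* See Appendix B.

In the noiseless Levant case, letting $r\to0$ gives
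$$y(t)=0\quad\text{whenever}\quad\omega_n\int_{t_0}^t\kappa\ge nC\,V(t_0)^{1/n}. \tag{5}$$

The dependence of the coefficients on $K$ cannot be removed.

**Proposition 1.** Consider the Levant case with $\delta=\nu=0$ and any positive coefficients. Put
$$K^*=\left(72\,(n-1)!\,\frac{\max_i l_i^{\,n/i}}{l_n}\right)^{1/(n-1)}.$$
Suppose that a profile has pairs $s<s'$ with $\chi(s)\ge K^*\chi(s')$ and $\chi(s)$ arbitrarily large. Then, for some timing, (2) has a solution with $y_1$ unbounded on $[0,T_c)$.

*Proof.* See Appendix C.

Thus, to tolerate every gain of drawdown $K$, the spread $\max_i l_i^{n/i}/l_n$ must be at least of order $K^{n-1}$. By Theorem 1, a spread polynomial in $K$ suffices. The two results together answer our question.

**Theorem 2.** Consider the Levant case with $\nu=0$ and $n\ge2$. For a profile $\chi$, the following are equivalent:

1. The drawdown of $\chi$ is finite.
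2. There are coefficients such that, for every timing and every bounded measurable $\delta$, every solution reaches the origin before $T_c$ and stays there up to $T_c$.
3. There are coefficients such that, for every timing, every solution with $\delta=0$ is bounded on $[0,T_c)$.

*Proof.* See Appendix B.

One might expect that, for a nondecreasing gain, any convergent coefficients would do. This is false.

**Theorem 3.** Consider the Levant case with $\nu=0$. For every sufficiently large $n$ there are coefficients with both of the following properties.

1. With $\kappa\equiv1$, system (2) is globally finite-time stable under all disturbances $|\delta|\le l_n/2$.
2. For each $T_c>0$ there is a $C^\infty$ nondecreasing $\rho$, with $\int_0^\infty d\tau/\rho=T_c$ and $\rho'/\rho\to0$, such that (2) with the gain (1) and $\delta=0$ has a solution with $y_1$ unbounded on $[0,T_c)$.

*Proof.* See Appendix B.

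Proposition 3 of [1] asserts convergence by $T_c$ when $\rho$ is smooth and $\rho'/\rho\to0$. The only property of the coefficients invoked in its proof is convergence at constant gain, and Theorem 3 shows that this property is insufficient. Under (3), the conclusion does hold for gains of drawdown at most $K$, with neither smoothness nor slow variation.

### D. Example: explicit coefficients for nondecreasing gains

Our constant $C$ is very large. For monotone gains, a separate argument gives moderate numbers.

**Proposition 2.** Consider the Levant case under Assumption 2, with $\nu=0$ and $\kappa$ nondecreasing and locally absolutely continuous. If
$$S:=\beta-2\sum_{i=2}^n\frac{(n-i+2)^2}{n-i+1}\,\frac{\omega_i}{\omega_{i-1}}>0,$$
then every solution satisfies
$$V(t)^{1/n}\le\max\Big(0,\ 2V(t_0)^{1/n}-\frac{S\omega_n}{n}\int_{t_0}^t\kappa\Big).$$

*Proof.* See Appendix C.

For instance, $n=3$, $\beta=1/2$ and $(l_1,l_2,l_3)=(54,54,9/8)$ give $S=1/6$.

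## III. Application to differentiators with a deadline

For a signal $f$ measured as $f-\nu$, consider
$$\dot{\hat x}_i=\hat x_{i+1}-l_i\kappa^i\phi_i(\hat x_1-f+\nu),\qquad \hat x_{n+1}=0 .$$
The errors $y_i=\hat x_i-f^{(i-1)}$ obey (2) with $\delta=-f^{(n)}$.

**Corollary 1.** Let (3) hold. Let $\Phi$ be any positive density with $\Phi(\tau')\le K\Phi(\tau)$ for $\tau\le\tau'$, let $\kappa$ be given by (1), and suppose that $|f^{(n)}|\le(1-\beta)l_n\kappa^n$. Then the following holds on $[0,T_c)$.

1. In the noiseless Levant case, the estimates become exact before $T_c$, and no smaller deadline serves all initial errors.
2. For $g(s)=\max(s^{-1/n},s^{1/n})$ and no noise, the estimates are exact from $t^*=\psi(2nC/\omega_n)<T_c$ on. Up to $t^*$, the gain is bounded by $K\kappa(t^*)$.
3. For the same $g$ and noise bounded by $N\le1/C$, we have $|y_i(t)|\le l_{i-1}\kappa(t)^{i-1}(CN)^{(n-i+1)/n}$ for $t\ge t^*$.

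*Proof.* Convergence in item 1 follows from (5). On $[0,T']$ with $T'<T_c$, the gain is bounded and the correction terms are sublinear. Hence solutions from $R\mathbf e_1$, divided by $R$, tend to $\mathbf e_1$ as $R\to\infty$, and $T'$ is not a deadline. Items 2 and 3 follow from (4), since $\int_0^\infty ds/(s\,g(s))=2n$. ∎

The bounded-gain construction in [1, Prop. 4] needs an exponential density and a change of coordinates matched to it. Item 2 uses the same correction terms for all densities in the class.

## IV. Conclusion

Finite drawdown is exactly the condition under which Levant's differentiator can be tuned for all timings of a gain profile. At high order, stability at constant gain does not guarantee stability under even a slowly increasing gain.

The results have several limitations. Our exponent $c(n)$ is far too large for practical tuning, and the best one is unknown. Theorem 3 does not identify the smallest order at which divergence occurs, and does not decide whether the commonly tabulated coefficients are safe. Finally, the noise bounds for the derivatives grow with the gain.

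## Appendix

### A. Preliminaries on scaling

Assumption 1 gives, for $0<e\le1$, $R>0$ and $0\le i\le n$,
$$e^2\le\frac{\phi_i(Re)}{\phi_i(R)}\le e^{1-i/n}. \tag{6}$$
So $\phi_n$ is nondecreasing, and $\phi_0,\dots,\phi_{n-1}$ are homeomorphisms of $\mathbb R$.

In the noiseless Levant case, put $\Delta_R=\operatorname{diag}(R^{(n-i+1)/n})$. If $y(t)$ solves (2), so does $\Delta_Ry(R^{-1/n}t)$, with $\kappa$ and $\delta$ evaluated at $R^{-1/n}t$.

Let $\mathcal F$ be the vector field of the Levant case for $\kappa=1$ and $\delta=\nu=0$. For smooth $\rho$ and $\delta=\nu=0$, the variables $z_i=y_i/\kappa^{i-1}$ and $\tau=\int_0^t\kappa$ give the auxiliary system of [1]:
$$z'=\mathcal F(z)-\mu(\tau)Mz,\qquad\mu=\rho'/\rho. \tag{7}$$
If $z(\tau)$ solves (7), then $\Delta_Rz(R^{-1/n}\tau)$ solves it with $R^{-1/n}\mu(R^{-1/n}\tau)$ in place of $\mu$.

### B. Proofs of the theorems

The proof of Theorem 1 rests on a dichotomy. Over a short window, the running maximum of the gain either grows, which shrinks the scaled errors, or is nearly constant, which lets the faster coordinates align with the slower ones.

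Set $p_1=1$, $p_{i+1}=4(n+1)p_i^2$, and
$$p=(n+1)p_n,\qquad\gamma=\frac{\beta}{12nK^n},\qquad\epsilon=\gamma^{2(p+1)^n},\qquad C=\epsilon^{-n-3}.$$
Then $\gamma\le1/24$, and (3) gives $\omega_i\ge\epsilon^{-5}\omega_{i+1}$.

Let $m(t)=\sup_{[t_0,t]}\kappa$, so that $m/K\le\kappa\le m$. Fix a *level* $R>0$ with $N\le\epsilon R$. Use the time $\tau=g(R)\int m\,dt$ and the variables
$$u_i=\frac{y_i}{l_{i-1}m^{i-1}\phi_{i-1}(R)},\qquad h_i=\Big(\frac\kappa m\Big)^i\,\frac{\phi_i(y_1+\nu)}{\phi_i(R)}.$$
In $h_n$, subtract $\delta/(l_n\kappa^n)$ from $\phi_n(y_1+\nu)$, and put $u_{n+1}=0$. Integrating (2) gives, for $s\le\tau$,
$$u_i(\tau)=\theta_i(s)u_i(s)+\omega_i\int_s^\tau\theta_i(\xi)\,(u_{i+1}-h_i)(\xi)\,d\xi, \tag{8}$$
where $\theta_i(\xi)=(m(\xi)/m(\tau))^{i-1}\in(0,1]$.

In Lemmas 1–3, $J$ is an interval on which $|u_j|\le1/2$ for all $j$. On $J$ we have $|y_1+\nu|\le R$, and hence $|u_{i+1}-h_i|\le2$.

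Call two numbers $v,w$ *$k$-linked* if, for each common choice of sign and every $a\in(0,\gamma]$ with $a^k\ge\epsilon$,
$$\max(\pm v,\pm w)\ge a\ \Longrightarrow\ \min(\pm v,\pm w)\ge a^k .$$
If $v,w$ are $k$-linked and $w,x$ are $k'$-linked, then $v,x$ are $kk'$-linked. By symmetry, we check only the plus sign below.

**Lemma 1.** On $J$, if $0<a\le\gamma$ and $a^{n+1}\ge\epsilon$, then $\pm u_1\ge a$ implies $\pm h_i\ge a^{n+1}$ for all $i$. For $i<n$, the numbers $u_1,h_i$ are $(n+1)$-linked.

*Proof.* Put $e=(y_1+\nu)/R$, so that $|e-u_1|\le\epsilon$. If $u_1\ge a$, then $e\ge a/2$. By (6) and Assumption 2, $h_i\ge\beta K^{-n}a^2/4\ge a^3\ge a^{n+1}$. Conversely, if $i<n$ and $h_i\ge a$, then (6) gives $e\ge a^n$. So $u_1\ge a^n-\epsilon\ge a^{n+1}$. ∎

Put $\ell_i=\epsilon^3/\omega_i$. Call $\tau$ *$i$-calm* if $[\tau-\ell_i,\tau]\subset J$ and $m(\tau)^n\le(1+\epsilon)\,m(\tau-\ell_i)^n$.

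**Lemma 2.** At every $i$-calm time, $u_1$ and $u_i$ are $p_i$-linked.

*Proof.* The case $i=1$ is trivial. Assume the claim for some $i<n$, let $\tau$ be $(i+1)$-calm, and put $W=[\tau-\ell_{i+1}/2,\tau]$.

Every point of $W$ is $i$-calm. By Lemma 1, $u_i$ and $h_i$ are therefore $k$-linked on $W$, with $k=(n+1)p_i$. By (8), $|u_{i+1}-u_{i+1}(\tau)|\le2\epsilon$ on $W$.

The function $v=\theta_iu_i$ is absolutely continuous on $W$, with $v(\tau)=u_i(\tau)$ and
$$v'=\omega_i\theta_i(u_{i+1}-h_i),\qquad \tfrac12\le\theta_i\le1,\qquad|v|\le\tfrac12 .$$
Note that $\omega_i\epsilon|W|\ge1/(2\epsilon)>1$. Take $a\le\gamma$ with $a^{4k}\ge\epsilon$.

Suppose that $u_{i+1}(\tau)\ge a$ but $v(\tau)<a^{4k}$. Wherever $v<a^{4k}$, we have $u_i<a^{2k}$, so $h_i<a^2$ and
$$v'\ge\tfrac12\omega_i(a-2\epsilon-a^2)\ge\omega_i\epsilon .$$
Going backward from $\tau$, the inequality $v<a^{4k}$ therefore persists on all of $W$. Then $v$ varies by more than one on $W$, which is impossible.

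Suppose instead that $v(\tau)\ge a$ but $u_{i+1}(\tau)<a^{4k}$. Wherever $v>a^2$, we have $h_i\ge a^{2k}$, so
$$v'\le-\tfrac12\omega_i(a^{2k}-3a^{4k})\le-\omega_i\epsilon .$$
This gives the same contradiction.

Hence $u_i(\tau)$ and $u_{i+1}(\tau)$ are $4k$-linked. Since $4kp_i=p_{i+1}$, the induction is complete. ∎

**Lemma 3.** Let $0<a\le\gamma$ with $a^{p+1}\ge\epsilon$. Suppose that $|u_{i+1}|\le a^p/2$ on $J$ from time $s_0\in J$ on. Then $|u_i|\le3a$ on $J$ from time $s_0+1/(\epsilon\omega_i)$ on. If $|u_i(s_0)|\le2a$, this bound holds from $s_0$ on.

*Proof.* Note that $a\ge a^p\ge12n\epsilon$. We show that, for each window $[s,\tau]\subset J$ of length $\epsilon^2/\omega_i$ with $s\ge s_0$,
$$|u_i(\tau)|\le\max\big(2a,\ |u_i(s)|-\epsilon^3\big). \tag{9}$$
We may assume that $u_i(\tau)>2a$. On any part of the window, the integral term of (8) has size at most $2\epsilon^2$. So $u_i\ge a$ on the whole window.

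*Case 1: $i\ge2$ and $m(\tau)^n>(1+\epsilon)m(s)^n$.* Then $\theta_i(s)\le1-\epsilon/(2n)$, and (8) gives
$$u_i(\tau)\le u_i(s)-\frac{a\epsilon}{2n}+2\epsilon^2\le u_i(s)-\epsilon^3 .$$

*Case 2: otherwise.* Now $\theta_i\ge1/2$. On $[s+\ell_i,\tau]$, either $i=1$ or every time is $i$-calm. Lemmas 1 and 2 give $h_i\ge a^p$ there. Hence
$$u_i(\tau)\le u_i(s)+2\epsilon^3-\frac{a^p}{4}(\epsilon^2-\epsilon^3)\le u_i(s)-\epsilon^3 .$$

This proves (9). Apply it to consecutive windows starting at $s_0$. After at most $\epsilon^{-3}$ windows, or at once if $|u_i(s_0)|\le2a$, all endpoint values satisfy $|u_i|\le2a$. Between endpoints, (8) adds at most $2\epsilon^2\le a$. ∎

**Proof of Theorem 1.** Put $a_1=\gamma$ and $a_{i+1}=a_i^{p+1}$. All the numbers $a_i$ and $a_i^2$, $i\le n$, are admissible values of $a$ in Lemma 3. Say that the solution is *at level $R$* if $|u_i|\le2a_i$ for all $i$. Suppose that this holds at time $s_0$.

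*Step 1: $|u_i|\le3a_i$ from $s_0$ on.* Let $J$ be the maximal interval starting at $s_0$ on which all $|u_i|\le4a_i$. Since $4a_{i+1}\le a_i^p/2$, Lemma 3 gives $|u_i|\le3a_i$ on $J$. Each $|u_i|$ is a continuous function divided by a nondecreasing one, so it has no upward jumps. Hence $J$ extends over the rest of the solution.

*Step 2: descent to level $R/2$.* Apply Lemma 3 with $a=a_i^2$, successively for $i=n,\dots,1$. This is allowed because $3a_{i+1}^2\le a_i^{2p}/2$. From time $s_0+n/(\epsilon\omega_n)$ on, we get $|u_i|\le3a_i^2\le a_i/2$ for all $i$. By (6), halving $R$ multiplies $u_i$ by at most four. Since $m\ge\kappa$, the solution is at level $R/2$ once $\omega_n\int\kappa\,dt$ has increased by $n/(\epsilon g(R))$.

*Step 3: summation.* Put $R_j=2^j\epsilon^{-n}r$, and let $k\ge1$ be the least integer with $2^kr\ge V(t_0)$. Since $m(t_0)=\kappa(t_0)$, (6) shows that the solution starts at level $R_k$.

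For $2\le j\le k$, the interval $I_j=[2^{j-2}r,2^{j-1}r]$ lies in $[r,V(t_0)]$. On $I_j$, Assumption 1 gives $g\le2g(R_j)/\epsilon$, so
$$\frac1{g(R_j)}\le\frac3\epsilon\int_{I_j}\frac{ds}{s\,g(s)} .$$
Since $3n\epsilon^{-2}\le C$, level $R_1$ has been reached by any time $t$ satisfying the condition in (4). Step 1 then gives $|u_i|\le3\gamma\le K^{-n}$ at that level. As $m\le K\kappa$, we conclude that $V(t)\le R_1\le Cr$. ∎

**Proof of Theorem 2.** Assume item 1, let $K$ be the drawdown, and choose coefficients satisfying (3) with $\beta=1/2$. Every timing has drawdown at most $K$ and is unbounded, so it tends to infinity. A bounded $\delta$ therefore satisfies Assumption 2 from some $t_0<T_c$ on. Solutions cannot escape before $t_0$, because (2) has linear growth. Now (5) gives item 2, which implies item 3.

If item 1 fails, there are pairs $s<s'$ with $\chi(s)/\chi(s')$ arbitrarily large. Since $\inf\chi>0$, the values $\chi(s)$ are also arbitrarily large. Proposition 1 then applies to all coefficients, so item 3 fails. ∎

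**Proof of Theorem 3.** Take the coefficients, the set $U$ and the numbers $t_1,c,\zeta$ from Lemma 4 in Appendix D. That lemma gives item 1.

For item 2, start (7) in $U$, with $\mu=0$ on $[0,t_1]$. On $(t_1,t_1+h)$, with $h\le1$, let $\mu\ge0$ be a smooth compactly supported bump with integral $\ln Q$.

The term $-\mu Mz$ never increases any $|z_i|$, and $\mathcal F$ has linear growth. So the components of $z$ and $\mathcal F(z)$ are bounded during this cycle by a constant $B$ independent of $h$ and $Q$. At the end of the cycle,
$$z_1\ge1+2c-Bh,\qquad |z_i|\le B/Q+Bh\quad(i\ge2).$$
Fix $h$ small and $Q>B$ large. The final state then lies in $\Delta_RU$, where $R=z_1\in[1+c,B]$.

Repeat with the dilated cycle, as in Appendix A. Cycle $k$ starts with $z_1=R_k\in[(1+c)^k,B^k]$, lasts $(t_1+h)R_k^{1/n}$, and has $\mu=O(R_k^{-1/n})$. Thus $\mu\to0$, while $y_1=z_1$ is unbounded.

The function $\rho=\rho_0\exp\int_0^\tau\mu$ is smooth and nondecreasing, and it is at least $\rho_0Q^k$ on cycle $k$. Hence
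$$\int_0^\infty\frac{d\tau}{\rho}\le\frac{t_1+h}{\rho_0}\sum_{k\ge0}(B/Q)^k<\infty .$$
Choose $\rho_0$ so that this integral equals $T_c$. ∎

### C. Proofs of the propositions

**Proof of Proposition 1.** Replacing $(l_i,\kappa)$ by $(l_i/\lambda^i,\lambda\kappa)$ changes neither (2) nor $K^*$. So assume that $\max_il_i^{1/i}=1$.

We build $\sigma$ and a solution together, starting from $y(0)=\mathbf e_1$. Suppose that $|y_1(t_k)|=R=2^k$, and by symmetry that $y_1(t_k)>0$. Choose a pair $s'>s>\sigma(t_k)+1$ as in the statement, with $b=\chi(s)$ large. Use the variables
$$z_i=\frac{y_i}{b^{i-1}R^{(n-i+1)/n}},\qquad \xi=bR^{-1/n}t .$$
Suppose that the gain is held at $\theta b$, and count $\xi$ from the start of the hold. As long as $|z_1|\le2$, repeated integration of (2) gives
$$\Big|z_1(\xi)-\sum_{i=1}^nz_i(0)\frac{\xi^{i-1}}{(i-1)!}\Big|\le2(e^{\theta\xi}-1). \tag{10}$$

*Rise.* For large $b$, the state $z$ is as close to $\mathbf e_1$ as we wish. It remains so if $\sigma$ is moved to $s$ quickly enough, because $\chi$ is bounded on compact sets.

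*Hold.* Keep the gain at $b$ until $\xi=1/8$. By (10), $z_1$ stays in $[1/2,3/2]$. Hence $z_n'=-l_n$, and $z_i'\le z_{i+1}-l_i/2$ for $i<n$. If the start was close enough to $\mathbf e_1$, we end with
$$|z_1|<2,\qquad z_2,\dots,z_{n-1}<0,\qquad z_n<-l_n/9 .$$

*Fall.* Move $\sigma$ to $s'$ so quickly that these inequalities persist, and hold again, now with $\theta\le1/K^*$. If $|z_1|<2$ held up to $\xi=K^*$, then (10) would give $z_1(K^*)<2-8+2(e-1)<-2$. So $|z_1|$ reaches two by that time, and this defines $t_{k+1}$.

Each cycle adds at least $1/8$ to $\int\kappa$. For large $b$ and quick moves, it lasts at most $2^{-k}$. We obtain a timing on a finite interval with $|y_1(t_k)|=2^k$. A dilation makes the length of that interval $T_c$. ∎

**Proof of Proposition 2.** Put $d_i=n-i+1$ and $c_i=1+1/d_i$. Let $\alpha_1=0$, and $\alpha_i=c_i\omega_i/\omega_{i-1}$ for $i\ge2$. Define
$$\beta_1=0,\qquad\beta_{i+1}=c_i(\beta_i+2\alpha_i)+\frac{S}{nd_i}.$$
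Multiplying by $d_i$ and summing shows that $d_i\beta_{i+1}$ increases to $\beta_{n+1}=\beta$. In particular, $\beta_i+2\alpha_i<1/2$.

Take $0\le c<S\omega_n/n$ and $r=r_0-c\int_{t_0}^t\kappa$, with $r_0>2V(t_0)^{1/n}$. While $r>0$, put
$$u_i=\frac{y_i}{l_{i-1}\kappa^{i-1}r^{d_i}}\quad(i\le n+1),\qquad v_i=u_i-\alpha_iu_{i-1},\qquad s=\lfloor u_1\rceil^{1/n},$$
where $v_1=u_1$. Consider the polytope $|v_i|\le1-\beta_i-\alpha_i$, $i\le n$. In it, $|u_i|\le1-\beta_i$ by induction, and the same bound holds for $i=n+1$ by Assumption 2. Initially $|u_i|\le1/2$ for $i\le n$, so the solution starts in the interior.

For $i\ge2$, differentiation gives
$$\dot v_i=\frac\kappa r\Big[\omega_i\big(u_{i+1}-c_iu_i+c_i\lfloor s\rceil^{d_i}-\lfloor s\rceil^{d_i-1}\big)+c\,(d_iv_i-\alpha_iu_{i-1})\Big]-\frac{\dot\kappa}{\kappa}\Big[(i-1)v_i+\alpha_iu_{i-1}\Big].$$
For $|s|\le1$, we have $c_i\lfloor s\rceil^{d_i}-\lfloor s\rceil^{d_i-1}\le c_i-1$. For $s\le0$, this follows from $|s|^{d_i-1}(1-|s|)\le1/d_i$.

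On the face $v_i=1-\beta_i-\alpha_i$, we have $u_i\ge1-\beta_i-2\alpha_i$. There the second bracket is positive, and the first is at most
$$-\frac{\omega_iS}{nd_i}+cd_i .$$
This is negative, because $S>0$ implies $\omega_i\ge8^{d_i-1}\omega_n\ge d_i^2\omega_n$. For $i=1$, we have $\dot v_1=(\kappa/r)[\omega_1(u_2-\lfloor s\rceil^{n-1})+cnu_1]$, and this bracket obeys the same bound on the face $u_1=1$.

These strict signs persist near each face, and opposite faces are symmetric. So the solution never reaches the boundary, and $V\le r^n$ while $r>0$. Taking $c=0$ and $r_0\to0$ shows that the origin is invariant. Finally, let $r_0\to2V(t_0)^{1/n}$ and $c\to S\omega_n/n$. ∎

### D. Auxiliary result

The next proof combines a slow-input argument in the style of [13] with Levant's contraction argument for homogeneous systems [14].

**Lemma 4.** Consider the Levant case with $\kappa=1$ and $\nu=0$. For every sufficiently large $n$, there are coefficients satisfying item 1 of Theorem 3, and numbers $t_1,c,\zeta>0$, such that every solution with $\delta=0$ that starts in
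$$U=\{y:\ y_1=1,\ |y_i|\le\zeta\text{ for }i\ge2\}$$
has $y_1(t_1)\ge1+2c$.

*Proof. Step 1: a linear overshoot.* Let $\dot x=Ax$ denote the system $\dot x_i=x_{i+1}-l_ix_1$, $i\le3$, with $x_4=0$. If its characteristic polynomial is $(s+a)(s^2+1)$, the solution from $\mathbf e_1$ has
$$x_1(t)=\frac{a^2e^{-at}+\cos t-a\sin t}{1+a^2}.$$
At $t_1=2\pi-\arctan a$, this equals $1+a^2/2+O(a^3)$. Fix a small $a>0$ and shift the roots slightly to the left. This fixes $l_1,l_2,l_3$ and $c>0$ such that $A$ is Hurwitz and $x_1(t_1)=1+3c$.

*Step 2: the remaining coefficients.* Put $d=n-3$. Let $k_1,\dots,k_d$ satisfy (3) in dimension $d$, for $K=1$ and $\beta=1/2$, with constant $C$. For a small $\eta>0$, set
$$l_{3+j}=l_3\eta^jk_j,\qquad x=(y_1,y_2,y_3),\qquad w_j=\frac{y_{3+j}}{l_3\eta^{j-1}} .$$
System (2) becomes
$$\dot x=f_n(x)+l_3w_1\mathbf e_3,\qquad \dot w_j=\eta\big(w_{j+1}-k_j\lfloor\phi_3(x_1)\rceil^{1-j/d}\big),$$
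where $|w_{d+1}|\le k_d/2$. As $n\to\infty$, $f_n(x)\to Ax$ uniformly on compact sets. In the time $\eta t$, the $w$-system is the Levant case in dimension $d$, with noise $\phi_3(x_1)-w_1$. Let $V_w$ be its error measure.

*Step 3: the $x$-system.* Choose a Euclidean norm in which $A$ is strictly dissipative, and a ball $\mathcal B$ of large radius $X$. For large $n$ and $|w_1|\le1$, we have $\frac d{dt}\|x\|\le-1$ on $X/4\le\|x\|\le X$. Also $\frac14\mathcal B\subset\Delta_{1/2}\mathcal B$. This gives:

(a) If $|w_1|\le1$, a solution starting in $\mathcal B$ stays there, and lies in $\Delta_{1/2}\mathcal B$ from time $X$ on.

Next, for large $n$:

(b) If $w_1$ is constant, every bounded solution on $(-\infty,0]$ is the equilibrium, at which $\phi_3(x_1)=w_1$.

For $w_1=0$, this follows from dilated copies of (a). Otherwise, dilate so that $w_1=\pm1$. Dilated copies of (a) then confine the solution to $\mathcal B$. The difference quotients of $\phi_1,\phi_2,\phi_3$ at $\pm1$ tend to one uniformly on bounded sets as $n\to\infty$. So, in $\mathcal B$, the distance to the equilibrium $\pm(1,l_1,l_2)$ decays exponentially, which proves (b).

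Fix such an $n$. Then:

(c) For each $N>0$ there is $T$ with this property: if $x\in\mathcal B$, $|w_1|\le1$ and $|\dot w_1|\le1/T$ on an interval of length $T$, then $|\phi_3(x_1)-w_1|\le N$ at its end.

Otherwise, letting $T\to\infty$ and using the Arzelà–Ascoli theorem would give a solution that contradicts (b).

*Step 4: convergence.* Put $r_0=1/(4C)$ and $N=r_0/(2C)$, and start in $E=\mathcal B\times\{V_w\le r_0\}$. As long as $V_w\le1$, we have $|w_1|\le1$, $x\in\mathcal B$ and $\dot w=O(\eta)$. For small $\eta$, it follows that $V_w\le2r_0$ on $[0,T]$, and by (c) that the noise is at most $N$ afterward.

Theorem 1 with $r=2r_0$ gives $V_w\le1/2$, so the condition $V_w\le1$ never fails. With $r=N$, it gives $V_w\le r_0/2$ after a time independent of the solution. The dilation $\Delta_{1/2}$ multiplies $V_w$ by $2^{-d/n}\ge1/2$.

Together with (a), this shows that all solutions from $E$ stay in a fixed bounded set and reach $\Delta_{1/2}E$ in a uniform time. The set $E$ is a neighborhood of the origin, and the dilated transit times form a geometric series. Global finite-time stability follows.

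*Step 5: overshoot.* Start in $U$ with $\delta=0$. On $[0,t_1]$, while $x$ is within distance one of the solution in Step 1, we have $|y_4|=O(\zeta+\eta)$ for fixed $n$. In the same region, $f_n(x)-Ax$ is uniformly small for large $n$. Take $n$ large first, and then $\zeta$ and $\eta$ small. Gronwall's inequality gives $y_1(t_1)\ge1+2c$. ∎

## References

[1] R. Aldana-López, D. Gómez-Gutiérrez, M. T. Angulo, and M. Defoort, "A methodology for designing fixed-time systems with a predefined upper-bound in their settling time," arXiv:2001.06707, 2020.

[2] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[3] A. Levant and M. Livne, "Exact differentiation of signals with unbounded higher derivatives," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] A. Levant and M. Livne, "Globally convergent differentiators with variable gains," *Int. J. Control*, vol. 91, 2018.

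[5] J. A. Moreno, "Exact differentiator with varying gains," *Int. J. Control*, vol. 91, 2018.

[6] D. Gómez-Gutiérrez, R. Aldana-López, R. Seeber, M. T. Angulo, and L. Fridman, "An arbitrary-order predefined-time exact differentiator for signals with exponential growth bound," arXiv:2106.00822.

[7] Y. Chitour, R. Ushirobira, and H. Bouhemou, "Stabilization for a perturbed chain of integrators in prescribed time," arXiv:1908.06782.

[8] L. Praly, "Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[9] V. Andrieu, L. Praly, and A. Astolfi, "High gain observers with updated gain and homogeneous correction terms," *Automatica*, vol. 45, 2009.

[10] A. Yu. Levin, "Non-oscillation of solutions of the equation $x^{(n)}+p_1(t)x^{(n-1)}+\dots+p_n(t)x=0$," *Russian Math. Surveys*, vol. 24, 1969.

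[11] R. Seeber, H. Haimovich, M. Horn, L. Fridman, and H. De Battista, "Robust exact differentiators with predefined convergence time," arXiv:2005.12366.

[12] J. A. Moreno, "Arbitrary order fixed-time differentiators," arXiv:2011.02012.

[13] F. C. Hoppensteadt, "Singular perturbations on the infinite interval," *Trans. Amer. Math. Soc.*, vol. 123, 1966.

[14] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, 2005.
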